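\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{note}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Sharp Moment Threshold for $L^q$ Efficiency of Recursive Least Squares in ARX Systems with Quasi-Stationary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many moments of the recursive least-squares (RLS) error can be guaranteed to decay at the parametric rate in autoregressive systems with exogenous inputs (ARX systems). The system noise is a Gaussian innovation. The signals are quasi-stationary and persistently exciting, and are generated from time zero by uniformly stable, possibly time-varying filters. The driving noise consists of independent vectors with bounded moments of order $p>2$. Earlier work obtains the rate $O(k^{-q/2})$ for the $q$th moment of the error with $q=p/8$. We show that the worst-case threshold is $q=2p$. Specifically, we construct an open-loop input, with its own i.i.d.\ noise source, whose excitation can be cancelled by one outlier. For this input and $q>2p$, no estimator has the parametric rate at two distinct systems with the same autoregressive part. Conversely, for every $q<2p$, the normalized $q$th moment of the RLS error converges to that of the efficient Gaussian limit, without projection. The endpoint $q=2p$ is attained when the system noise is independent of the other noise sources, and can fail otherwise. For time-invariant filters, all moments converge.
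\end{abstract}

\section{Introduction}

The RLS algorithm is the standard on-line estimator for ARX systems. Its classical analysis \cite{Ljung} treats quasi-stationary signals, obtained by passing a bounded reference and an independent driving noise through uniformly stable filters, and confines the estimates to a compact set. Liu, Ke and Zhao \cite{LKZ} removed the compact set. For driving noise with bounded moments of order $p=4\gamma$, $\gamma$ an integer, their analysis rests on two estimates:

i) The matrix $P_k$ of the algorithm exceeds a fixed multiple of $1/k$ in norm with probability $O(k^{-p/4})$.

ii) The $q$th moment of the estimation error is $O(k^{-q/2})$ for $q=p/8$.

With $p=20$, they deduce that the error covariance attains the Cram\'er--Rao lower bound (CRLB). Higher moments of the error are needed when RLS is one stage of a larger algorithm. The one-bit scheme of \cite{LKSZ} uses all of them, and assumes that all moments of the driving noise are bounded. This raises the question of how many moments of the error a given $p$ actually provides.

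Several lines of work are close to this question. Moment convergence for least squares in time series has been derived from negative moment bounds on the information matrix, under regularity conditions on the underlying distributions \cite{BP,FW,CI}. The smallest eigenvalue of that matrix has an exponentially small lower tail for independent regressors under weak assumptions \cite{Oliveira,Mourtada}, and for suitably excited causal Gaussian processes \cite{Ziemann}. For time-invariant systems with slightly more than two noise moments, \cite{YS} gives high-probability error bounds and \cite{LWM} gives rates in probability. These results might suggest that the dependence of $q$ on $p$ in \cite{LKZ} comes only from the method of proof.

We show that some dependence is unavoidable, and we determine it. A summable filter can spread one noise value, of size slightly larger than $k$, over $k$ samples. A time-varying filter can do so in a way that cancels the reference. The input is then switched off with probability close to $k^{-p}$. This event contributes about $k^{q/2-p}$ to the normalized $q$th moment. Our upper bounds show that, up to a logarithm, nothing worse can happen. For the signal class of \cite{LKZ}, with vector-valued driving noise and Gaussian innovations as specified in Section~\ref{sec:form}, the findings are as follows:

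i) The tail probability above is $o(k^{1-p})$, and the RLS algorithm is asymptotically efficient in the $L^q$ sense for every $q<2p$. In the notation of \cite{LKZ}, the exponents $\gamma$ and $\gamma/2$ become $4\gamma-1$ and any number below $8\gamma$.

ii) Neither exponent can be improved over this class. The obstruction for $q>2p$ occurs along a subsequence of sample sizes and applies to every estimator, so projection cannot remove it.

iii) The endpoint $q=2p$ is attained if the system noise is independent of the other noise sources. If they are merely uncorrelated, it can fail by a logarithmic factor, whose power we determine.

iv) If the filters have an envelope in $\ell^s$, $0<s\le1$, the same statements hold with $p/s$ in place of $p$. If the filters are time-invariant or the driving noise is scalar, every $q$ is attained.

Section~\ref{sec:form} gives the model and the assumptions. Section~\ref{sec:main} proves the upper and lower bounds, and Section~\ref{sec:conc} concludes. The published results used in the proofs are stated in the Appendix.

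Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $I$ is the identity matrix, $\preceq$ is the semidefinite order, and $\one$ is an indicator. The letter $C$ denotes a constant that may change from line to line and does not depend on time indices. A sequence of events is called \emph{negligible} if its probabilities are $O(k^{-M})$ for every $M$.

\section{Problem Formulation}\label{sec:form}

The system is
\begin{equation}\label{model}
A(z)y_k=B(z)u_k+d_k,\qquad k\ge1,
\end{equation}
where $z$ is the backward shift, $A(z)=1+a_1z+\dots+a_mz^m$ and $B(z)=b_1z+\dots+b_nz^n$. We set $y_k=0$ for $k\le0$ and $u_k=0$ for $k<0$. Put $D=m+n$ and
\[
\theta=[a_1,\dots,a_m,b_1,\dots,b_n]^T,\qquad
\phi_k=[-y_{k-1},\dots,-y_{k-m},u_{k-1},\dots,u_{k-n}]^T,
\]
so that $y_k=\phi_k^T\theta+d_k$. From a deterministic $\hat\theta_0$ and a deterministic $P_0\succ0$, the RLS algorithm computes
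\[
P_k=P_{k-1}-\frac{P_{k-1}\phi_k\phi_k^TP_{k-1}}{1+\phi_k^TP_{k-1}\phi_k},\qquad
\hat\theta_k=\hat\theta_{k-1}+P_k\phi_k\bigl(y_k-\phi_k^T\hat\theta_{k-1}\bigr).
\]
With $\tilde\theta_k\triangleq\hat\theta_k-\theta$, $G_k\triangleq\sum_{t=1}^k\phi_t\phi_t^T$ and $S_k\triangleq\sum_{t=1}^k\phi_td_t$, this gives
\begin{equation}\label{closed}
P_k^{-1}=P_0^{-1}+G_k,\qquad \tilde\theta_k=P_k\bigl(S_k+P_0^{-1}\tilde\theta_0\bigr).
\end{equation}

\begin{defn}
Write $\bar\E[x_k]\triangleq\lim_{k\to\infty}k^{-1}\sum_{t=1}^k\E[x_t]$. The signals $y$ and $u$ are jointly quasi-stationary if their second moments are bounded and $\bar\E[y_ky_{k-i}]$, $\bar\E[u_ku_{k-i}]$ and $\bar\E[y_ku_{k-i}]$ exist for every integer $i$.
\end{defn}

\begin{assum}\label{A1}
Let $p>2$ and $0<s\le1$. There are a bounded deterministic sequence $\{r_k\}_{k\ge0}$ and independent random vectors $\{e_k\}_{k\ge0}$ of fixed dimension, with mean zero, identity covariance and $\sup_k\E\|e_k\|^p<\infty$, such that
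\[
y_k=\sum_{i=1}^kf_i^{(1)}(k)r_{k-i}+\sum_{i=0}^kf_i^{(2)}(k)e_{k-i},\qquad
u_k=\sum_{i=0}^kf_i^{(3)}(k)r_{k-i}+\sum_{i=0}^kf_i^{(4)}(k)e_{k-i}.
\]
The coefficients are deterministic, and:

i) (Uniform stability) $\sup_{k,j}\|f_i^{(j)}(k)\|\le f_i$, where $\sum_if_i^s<\infty$;

ii) (Quasi-stationarity) $y$ and $u$ are jointly quasi-stationary;

iii) (Persistent excitation) $R\triangleq\bar\E[\phi_k\phi_k^T]$ is positive definite.
\end{assum}

\begin{assum}\label{A2}
The polynomial $A$ is stable, that is, it has no zero in the closed unit disc.
\end{assum}

\begin{assum}\label{A3}
For $k\ge1$, the system noise $d_k$ is a function of $e_k$ and has law $\mathcal N(0,\delta_d^2)$, where $\delta_d>0$.
\end{assum}

The next assumption is used only where it is named. It allows linear feedback from $y$ to $u$.

\begin{assum}\label{A4}
For $k\ge1$, $e_k=[g_k,\eta_k^T]^T$, where $g_k=d_k/\delta_d$ is independent of $\eta_k$.
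\end{assum}

\begin{note}\label{rem:scalar}
The assumptions of \cite{LKZ} correspond to $s=1$ and $p=4\gamma$, with two differences. First, Assumption~\ref{A3} makes explicit that $d_k$ is an innovation, independent of $e_0,\dots,e_{k-1}$. Second, \cite{LKZ} writes $e_k$ as a scalar, whereas we also allow vectors. This gives the moment condition its content. Indeed, $d_k=y_k-\phi_k^T\theta$ is affine in $e_0,\dots,e_k$, centred, and uncorrelated with $e_0,\dots,e_{k-1}$. For scalar $e_k$ this forces $d_k=\pm\delta_de_k$, so that only $e_0$ can be non-Gaussian. Theorem~\ref{thm:ti} settles that case. Our examples use two noise sources, one for the system and one for the input.
\end{note}

The CRLB is $\delta_d^2(\E G_k)^{-1}$, and $k$ times this matrix tends to $\delta_d^2R^{-1}$. Let $\zeta\sim\mathcal N(0,\delta_d^2R^{-1})$.

\begin{defn}
An estimator $T_k$ is asymptotically efficient in the $L^q$ sense if $\sqrt k(T_k-\theta)\xrightarrow{d}\zeta$ and $k^{q/2}\E\|T_k-\theta\|^q\to\E\|\zeta\|^q$.
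\end{defn}

Given the limit law, the second requirement is equivalent to uniform integrability of $\|\sqrt k(T_k-\theta)\|^q$. The property therefore passes to smaller $q$, and for $q\ge2$ it includes convergence of the normalized error covariance. The results are expressed through
\[
\kappa\triangleq p/s>2,\qquad \lambda_k\triangleq\lambda_{\min}\bigl(R^{-1/2}G_kR^{-1/2}\bigr),\qquad\lambda_0\triangleq0 .
\]

\section{Main results}\label{sec:main}

This section shows that the threshold for $L^q$ efficiency is $q=2\kappa$. The argument has four parts:

i) We bound the lower tail of $\lambda_k$ at all levels, by showing that a loss of excitation requires an outlier.

ii) We derive from this the moments of the RLS error.

iii) We construct inputs for which both bounds are sharp.

iv) We show that such inputs cannot be generated by time-invariant filters.

For the upper bounds we use the following consequence of Assumption~\ref{A1}:
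\begin{equation}\label{rep}
\phi_t=w_t+\sum_{j=0}^{t-1}F_{t,j}e_j,\qquad \sup_t\|w_t\|<\infty,\qquad \|F_{t,j}\|\le f_{t-j}.
\end{equation}
Here $w_t$ and $F_{t,j}$ are deterministic, and $f$ has been enlarged to a positive $\ell^s$ sequence dominating a finite sum of its shifts. In particular, $\sum_if_i<\infty$ and $\sup_t\E\|\phi_t\|^p<\infty$. The change of variables $\phi_t\mapsto R^{-1/2}\phi_t$, $\theta\mapsto R^{1/2}\theta$ preserves the form of \eqref{closed} and \eqref{rep}. We therefore take $R=I$ in all lemmas and proofs of Sections~\ref{sec:tail}, \ref{sec:mom} and~\ref{sec:ti}.

\subsection{Tail probability of the inverse covariance matrix}\label{sec:tail}

The number of samples that a noise value of size $x$ can disturb is measured by
\[
\omega(x)\triangleq\sum_{i\ge1}\min\{1,f_ix\}.
\]
This function is nondecreasing and subadditive, and $\omega(x)\le Cx$. Since $x^{-s}\min\{1,f_ix\}\le f_i^s$, dominated convergence gives
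\begin{equation}\label{omega}
\omega(x)=o(x^s),\qquad x\to\infty.
\end{equation}

We truncate both the regressors and the noise. The first truncation is customary for lower tails \cite{Oliveira}. The second follows the method of Fuk and Nagaev \cite{FN}, with the exponential martingale estimate of \cite{Freedman}. For $K\ge1$, let $\Pi_K$ be the projection onto the ball of radius $K$ about the origin, and let $\Psi(v)\triangleq\Pi_K(v)\Pi_K(v)^T$. Then
\begin{equation}\label{Psi}
\Psi(v)\preceq vv^T,\qquad \|\Psi(v)-\Psi(v')\|\le4K^2\min\{1,\|v-v'\|\}.
\end{equation}
For a horizon $k$ and a level $\beta_k$, define
\[
\bar e_j\triangleq e_j\one_{\{\|e_j\|\le\beta_k\}},\qquad
\bar\phi_t\triangleq w_t+\sum_{j<t}F_{t,j}\bar e_j,\qquad
H_k\triangleq\sum_{t=1}^k\Psi(\bar\phi_t).
\]

\begin{lem}\label{lem:trunc}
Let Assumption~\ref{A1} hold, and suppose that $\beta_k\to\infty$ and $\omega(\beta_k)=o(k)$. For every $\varepsilon\in(0,1)$ there is $K$ such that the events $\mathcal E_k\triangleq\{\lambda_{\min}(H_k)\le(1-\varepsilon)k\}$ are negligible.
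\end{lem}

\begin{proof}
By \eqref{rep} and \eqref{Psi}, changing one noise value from $e$ to $e'$ changes $\sum_{t\le k}\Psi(\phi_t)$ by at most $4K^2\omega(\|e-e'\|)$ in norm. Consequently,
\begin{align*}
\|\E H_k-\E G_k\|&\le4K^2\sum_{j<k}\E\bigl[\omega(\|e_j\|)\one_{\{\|e_j\|>\beta_k\}}\bigr]+\sum_{t\le k}\E\bigl[\|\phi_t\|^2\one_{\{\|\phi_t\|>K\}}\bigr]\\
&\le Ck\bigl(K^2\beta_k^{1-p}+K^{2-p}\bigr),
\end{align*}
with $C$ independent of $K$. Since $\E G_k/k\to I$, we can fix $K$ so that $\E H_k\succeq(1-\varepsilon/2)kI$ for all large $k$.

Let $X$ be an entry of $H_k$, and let $\mathcal F_j=\sigma(e_0,\dots,e_j)$, with $\mathcal F_{-1}$ trivial. Then $X-\E X=\sum_{j=0}^{k-1}\xi_j$, where $\xi_j=\E[X|\mathcal F_j]-\E[X|\mathcal F_{j-1}]$. Replacing $\bar e_j$ by an independent copy shows that
\[
|\xi_j|\le4K^2\bigl(\omega(\|\bar e_j\|)+\E\,\omega(\|\bar e_j\|)\bigr).
\]
Hence $\E[\xi_j^2|\mathcal F_{j-1}]\le C$ and $|\xi_j|\le8K^2\omega(\beta_k)=o(k)$.

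Fix $\alpha>0$ and put $\mu=(\log k)/(\alpha k)$. For large $k$ we have $|\mu\xi_j|\le\log k$. The function $(e^x-1-x)/x^2$ is increasing, so $e^x\le1+x+x^2k/(\log k)^2$ for $x\le\log k$. Thus
\[
\E\bigl[e^{\pm\mu\xi_j}\big|\mathcal F_{j-1}\bigr]\le1+\frac{C}{\alpha^2k}.
\]
Iterating over $j$ and applying the Markov inequality gives
\[
\Pb\Bigl(|X-\E X|\ge\frac{\varepsilon k}{2D}\Bigr)\le2e^{C/\alpha^2}k^{-\varepsilon/(2D\alpha)}.
\]
If no entry deviates by this much, then $\|H_k-\E H_k\|<\varepsilon k/2$ and $\mathcal E_k$ does not occur. As $\alpha$ is arbitrary, the lemma follows.
\end{proof}

\begin{thm}\label{thm:tail}
Under Assumption~\ref{A1}, for every $\varepsilon\in(0,1)$,
\begin{equation}\label{tail}
\sup_{0\le x\le(1-\varepsilon)k}\frac{\Pb(\lambda_k\le x)}{1+x}=o(k^{-\kappa}).
\end{equation}
\end{thm}

\begin{proof}
By \eqref{omega}, the positive numbers $\sigma_k\triangleq\sup_{x\ge k^{1/s}}\omega(x)/x^s$ tend to zero. Choose
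\begin{equation}\label{beta}
\beta_k\triangleq(k/\sqrt{\sigma_k})^{1/s}.
\end{equation}
For large $k$, $\omega(\beta_k)\le\sigma_k\beta_k^s=\sqrt{\sigma_k}\,k$, so Lemma~\ref{lem:trunc} applies. The outlier events $\mathcal O_{j,k}\triangleq\{\|e_j\|>\beta_k\}$ satisfy
\begin{equation}\label{outlier}
\sup_j\Pb(\mathcal O_{j,k})\le C\beta_k^{-p}=o(k^{-\kappa}).
\end{equation}
If none of them occurs for $j<k$, then $G_k\succeq H_k$. Therefore
\begin{equation}\label{cover}
\{\lambda_k\le(1-\varepsilon)k\}\subset\mathcal E_k\cup\bigcup_{j=0}^{k-1}\mathcal O_{j,k}.
\end{equation}
In particular $\Pb(\lambda_k\le(1-\varepsilon)k)=o(k^{1-\kappa})$, which is summable because $\kappa>2$.

We now use causality. For $j<k$ we have $\lambda_j\le\lambda_k$. Moreover, $\lambda_j$ depends only on $e_0,\dots,e_{j-1}$, and is thus independent of $\mathcal O_{j,k}$. For $x\le(1-\varepsilon)k$, \eqref{cover} yields
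\begin{align*}
\Pb(\lambda_k\le x)&\le\Pb(\mathcal E_k)+C\beta_k^{-p}\sum_{j=0}^{k-1}\Pb(\lambda_j\le x)\\
&\le\Pb(\mathcal E_k)+C\beta_k^{-p}\Bigl(1+\frac{x}{1-\varepsilon}+\sum_{j\ge1}\Pb\bigl(\lambda_j\le(1-\varepsilon)j\bigr)\Bigr).
\end{align*}
This proves \eqref{tail}.
\end{proof}

\begin{cor}\label{cor:tail}
Under Assumption~\ref{A1},
\[
\Pb\Bigl(\|P_k\|>\frac{2\|R^{-1}\|}{k}\Bigr)=o(k^{1-\kappa}),\qquad
\E\bigl[(1+\lambda_k)^{-\kappa}\bigr]\le C(1+k)^{-\kappa}.
\]
\end{cor}

\begin{proof}
The first event implies $\lambda_k\le k/2$. The expectation equals $\kappa\int_0^\infty(1+x)^{-\kappa-1}\Pb(\lambda_k\le x)\,dx$. Apply \eqref{tail} for $x\le k/2$, and bound the probability by one for $x>k/2$.
\end{proof}

\subsection{$L^q$ efficiency of the RLS algorithm up to the threshold}\label{sec:mom}

For $\Lambda\succ0$, put $Z_k(\Lambda)\triangleq S_k^T(G_k+\Lambda)^{-1}S_k$ and $Z_k\triangleq Z_k(I)$. Since $P_k\preceq C(I+G_k)^{-1}$, equation \eqref{closed} gives
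\begin{equation}\label{err}
\|\tilde\theta_k\|^2\le C\,\frac{1+Z_k}{1+\lambda_k}.
\end{equation}
We have $\det(I+\Lambda^{-1}G_k)\le(1+\tr\Lambda^{-1}G_k)^D$. Lemma~\ref{lem:sn} and the Markov inequality for the trace therefore show that, for deterministic $\Lambda$ and $x>0$,
\begin{equation}\label{sn}
\Pb\Bigl(Z_k(\Lambda)>\delta_d^2\bigl[D\log(1+\E\tr\Lambda^{-1}G_k)+(D+2)x\bigr]\Bigr)\le2e^{-x}.
\end{equation}
For $\Lambda=I$ this bound contains a term of order $\log k$. Assumption~\ref{A4} allows us to remove it.

\begin{lem}\label{lem:indep}
Let Assumptions~\ref{A1}--\ref{A4} hold, and put $\mathcal H=\sigma(e_0,\eta_1,\eta_2,\dots)$. For every $q>0$ there is a deterministic $C$ such that $\E[(1+Z_k)^q|\mathcal H]\le C$ a.s.\ for all $k$.
\end{lem}

\begin{proof}
We work conditionally on $\mathcal H$. The $g_j$, $j\ge1$, remain independent and standard Gaussian. Let $\Lambda=I+\E[G_k|\mathcal H]$, with eigenvalues $\mu_a$ and orthonormal eigenvectors $v_a$.

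The vector $X_a=(v_a^T\phi_t)_{t\le k}$ is an affine function of the $g_j$. Its linear part has absolute row and column sums at most $\sum_if_i$, and hence norm at most $\sum_if_i$. Thus $Q_{ab}\triangleq v_a^TG_kv_b=X_a^TX_b$ is a polynomial of degree at most two, whose gradient has norm at most $C(\|X_a\|+\|X_b\|)$. Also $\E[\|X_a\|^2|\mathcal H]\le\mu_a$. By Lemma~\ref{lem:gauss}, each conditional moment of
\[
Y\triangleq\max_{a,b}\frac{|Q_{ab}-\E[Q_{ab}|\mathcal H]|}{\sqrt{\mu_a}+\sqrt{\mu_b}}
\]
is bounded by a deterministic constant. For $x=\sum_ax_av_a$,
\begin{align*}
|x^T(I+G_k-\Lambda)x|&\le2Y\sum_a|x_a|\sqrt{\mu_a}\sum_b|x_b|\\
&\le2DY(x^T\Lambda x)^{1/2}\|x\|\le\tfrac12x^T\Lambda x+2D^2Y^2\|x\|^2.
\end{align*}
It follows that $\Lambda\preceq(2+4D^2Y^2)(I+G_k)$, and so $Z_k\le(3+4D^2Y^2)Z_k(\Lambda)$. Finally, $\E[\tr\Lambda^{-1}G_k|\mathcal H]\le D$. Hence \eqref{sn}, applied under the conditional law, bounds each conditional moment of $Z_k(\Lambda)$. The Cauchy--Schwarz inequality completes the proof.
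\end{proof}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{A1}--\ref{A3} hold. Put $\ell_k=1$ if Assumption~\ref{A4} also holds, and $\ell_k=\log k$ otherwise. Then $\sqrt k\tilde\theta_k\xrightarrow{d}\zeta$ and, for every $q>0$,
\begin{equation}\label{expansion}
\E\|\tilde\theta_k\|^q=\frac{\E\|\zeta\|^q+o(1)}{k^{q/2}}+o\Bigl(\frac{\ell_k^{q/2}}{k^{\kappa}}\Bigr).
\end{equation}
In particular, the RLS estimate is asymptotically efficient in the $L^q$ sense for all $q<2\kappa$. Under Assumption~\ref{A4} this also holds for $q=2\kappa$.
\end{thm}

\begin{proof}
\emph{Step 1: the limit law.} This part is classical; compare \cite{LaiWei}. Summing $|x-1|=(x-1)+2(1-x)_+$ over the eigenvalues of $G_k/k$ and using Theorem~\ref{thm:tail}, we get
\[
\E\|G_k/k-I\|\le\E\tr(G_k/k-I)+2D\,\E(1-\lambda_k/k)_+\to0.
\]
Also $k^{-p/2}\sum_{t\le k}\E\|\phi_td_t\|^p\to0$. By Lemma~\ref{lem:clt}, $S_k/\sqrt k\xrightarrow{d}\mathcal N(0,\delta_d^2I)$. Since $kP_k\to I$ in probability, \eqref{closed} gives $\sqrt k\tilde\theta_k\xrightarrow{d}\zeta$.

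\emph{Step 2: sufficient excitation.} Let $\Omega_k\triangleq\{\lambda_k\le k/2\}$. On $\Omega_k^c$ we have $G_k+kI\preceq3(G_k+I)$. Then \eqref{err} gives $k\|\tilde\theta_k\|^2\le C(1+Z_k(kI))$. By \eqref{sn}, the right side is bounded in every $L^q$. Since $\Pb(\Omega_k)\to0$, Step 1 implies
\begin{equation}\label{good}
k^{q/2}\E\bigl[\|\tilde\theta_k\|^q\one_{\Omega_k^c}\bigr]\to\E\|\zeta\|^q\qquad\text{for every }q>0.
\end{equation}
The argument applies to any norm, so \eqref{good} also holds in the original coordinates.

\emph{Step 3: insufficient excitation.} Use \eqref{sn} with $\Lambda=I$ and split at $x=M\log k$. For all $q,M>0$ there is then a $C$ such that, for every event $W$ and $k\ge2$,
\begin{equation}\label{event}
\E\bigl[(1+Z_k)^q\one_W\bigr]\le C(\log k)^q\bigl(\Pb(W)+k^{-M}\bigr).
\end{equation}
With $\beta_k$ as in \eqref{beta}, we claim that
\begin{equation}\label{Zout}
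\max_{j<k}\E\bigl[(1+Z_k)^q\one_{\mathcal O_{j,k}}\bigr]=o\bigl(\ell_k^qk^{-\kappa}\bigr).
\end{equation}
For $\ell_k=\log k$ this follows from \eqref{outlier} and \eqref{event}. Under Assumption~\ref{A4} we have $\mathcal O_{0,k}\in\mathcal H$, and for $j\ge1$,
\[
\mathcal O_{j,k}\subset\{\|\eta_j\|>\beta_k/2\}\cup\{|g_j|>\beta_k/2\}.
\]
The first event lies in $\mathcal H$ and has probability at most $C\beta_k^{-p}$. The second is negligible, uniformly in $j$. Applying Lemma~\ref{lem:indep} to the events in $\mathcal H$ and \eqref{event} to the others proves \eqref{Zout}.

Now let $q\ge\kappa$. We combine \eqref{err} with \eqref{cover} for $\varepsilon=1/2$. We then use $\lambda_k\ge\lambda_j$, the Cauchy--Schwarz inequality, and the independence of $\lambda_j$ and $\mathcal O_{j,k}$:
\begin{align*}
\E\bigl[\|\tilde\theta_k\|^q\one_{\Omega_k}\bigr]\le{}&C\,\E\bigl[(1+Z_k)^{q/2}\one_{\mathcal E_k}\bigr]\\
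&+C\sum_{j<k}\Bigl(\E\bigl[(1+Z_k)^q\one_{\mathcal O_{j,k}}\bigr]\;\Pb(\mathcal O_{j,k})\;\E\bigl[(1+\lambda_j)^{-q}\bigr]\Bigr)^{1/2}.
\end{align*}
The first term is $O(k^{-M})$ for every $M$, by \eqref{event}. By \eqref{outlier}, \eqref{Zout} and Corollary~\ref{cor:tail}, the second is at most
\[
o\bigl(\ell_k^{q/2}k^{-\kappa}\bigr)\sum_{j\ge0}(1+j)^{-\kappa/2},
\]
and the series converges. Together with \eqref{good}, this proves \eqref{expansion} for $q\ge\kappa$. The case $q=\kappa$ gives $L^\kappa$ efficiency, which implies \eqref{expansion} for all smaller $q$.
\end{proof}

\subsection{Lower bounds for arbitrary identification algorithms}\label{sec:lower}

The next theorem shows that the little-$o$ terms above can tend to zero arbitrarily slowly after normalization. It also shows that the term $k^{-\kappa}$ in \eqref{expansion} reflects a lack of information in the data.

\begin{thm}\label{thm:lower}
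Fix $p>2$, $s\in(0,1]$, $n\ge1$ and a positive sequence $\rho_k\to0$. There are an open-loop input and integers $N_1<N_2<\cdots$ with the following properties. For every system \eqref{model} with stable $A$ and i.i.d.\ $\mathcal N(0,\delta_d^2)$ noise independent of this input, Assumptions~\ref{A1}--\ref{A4} hold with i.i.d.\ $e_k\in\mathbb R^2$. Moreover:

i) For every such system and $k=N_\nu$ with $\nu$ large,
\begin{equation}\label{lowtail}
\Pb(\lambda_k\le x)\ge\rho_k\,x\,k^{-\kappa}\qquad\text{whenever }1/\rho_k\le x\le k.
\end{equation}

ii) Let $\theta\ne\theta'$ have the same stable $A$ and the same $\delta_d$, and put $\Delta=\|\theta-\theta'\|$. For $k=N_\nu$ with $\nu$ large, every estimator $T_k$ based on the input and on $y_1,\dots,y_k$ satisfies
\begin{equation}\label{lowest}
\Pb_\theta\bigl(\|T_k-\theta\|\ge\Delta/2\bigr)+\Pb_{\theta'}\bigl(\|T_k-\theta'\|\ge\Delta/2\bigr)\ge\rho_kk^{-\kappa}.
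\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: the input.} Put $N_0=0$, and choose integers $N_\nu>N_{\nu-1}$ so large that
\begin{equation}\label{Nchoice}
\log N_\nu\ge4N_{\nu-1}^2,\qquad \rho_{N_\nu}\le e^{-\nu^2(1+N_{\nu-1})}.
\end{equation}
Define
\[
L_\nu\triangleq(2^\nu N_\nu)^{1/s},\qquad \pi_\nu\triangleq4^{-\nu}L_\nu^{-p}=2^{-(\kappa+2)\nu}N_\nu^{-\kappa}.
\]
Then $L_\nu\ge2^\nu N_\nu$ and $N_\nu\pi_\nu\le1/16$. By \eqref{Nchoice}, for each fixed $C$ and all large $\nu$,
\begin{equation}\label{absorb}
\pi_\nu e^{-C(1+N_{\nu-1})}\ge\rho_{N_\nu}N_\nu^{-\kappa}.
\end{equation}

Let $\eta_0,\eta_1,\dots$ be i.i.d.\ and independent of the system noise. They take each of the values $\pm L_\nu$ with probability $\pi_\nu$, and the remaining mass is divided equally between $\pm c$. Since $\sum_\nu2\pi_\nu L_\nu^p=2/3$, we can choose $c\in(0,1]$ so that $\E\eta_j^2=1$. Then $\E|\eta_j|^p\le5/3$.

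Let $r_t=1$ if $n$ divides $t$, and $r_t=0$ otherwise. The input is
\begin{equation}\label{input}
u_t\triangleq r_t\Bigl(1-\frac1{L_\nu}\sum_{j=N_{\nu-1}}^t\eta_j\Bigr),\qquad N_{\nu-1}\le t<N_\nu.
\end{equation}

\emph{Step 2: the assumptions.} Put $e_j=[g_j,\eta_j]^T$, where $g_j=d_j/\delta_d$ for $j\ge1$ and $g_0$ is an independent standard Gaussian variable. The coefficient of $\eta_{t-i}$ in $u_t$ is bounded by $\bar f_i=\sum_\nu L_\nu^{-1}\one_{\{i<N_\nu\}}$, and
\[
\sum_{i\ge0}\bar f_i^{\,s}\le\sum_\nu N_\nu L_\nu^{-s}=1.
\]
The impulse responses of $1/A$ and $B/A$ decay geometrically, and $\ell^s$ is closed under convolution for $s\le1$. Uniform stability follows.

For $N_{\nu-1}\le t<N_\nu$ we have
\begin{equation}\label{small}
\E u_t=r_t,\qquad \E(u_t-r_t)^2\le N_\nu/L_\nu^2\le4^{-\nu}.
\end{equation}
Hence $(y_t,u_t)-(y_t^*+v_t,r_t)\to0$ in mean square, where $y^*$ is deterministic and periodic and $v$ is the stationary solution of $A(z)v_t=d_t$. This gives joint quasi-stationarity.

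For $x=[x_1^T,x_2^T]^T\in\mathbb R^{m}\times\mathbb R^n$, the number $x^TRx$ is at least the variance of $x_1^T[v_{t-1},\dots,v_{t-m}]^T$. This variance is positive unless $x_1=0$. If $x_1=0$, then $x^TRx=\|x_2\|^2/n$. Thus $R\succ0$.

\emph{Step 3: cancellation.} Let $k=N_\nu$ and $U\triangleq\sum_{t=0}^{k-1}u_t^2$. For $N_{\nu-1}\le j<k$, let $W_j\triangleq\{\eta_j=L_\nu\}$. If $t<j$, then $u_t$ is independent of $W_j$, and $\E u_t^2\le2$. If $j\le t<k$, then on $W_j$ the term $\eta_j/L_\nu$ cancels the $1$ in \eqref{input}, so $\E[u_t^2|W_j]\le k/L_\nu^2\le1/k$. Therefore
\begin{equation}\label{energy}
\Pb(W_j)=\pi_\nu,\qquad \E[U|W_j]\le2j+1.
\end{equation}
Let $W_j^*$ be the event that $W_j$ occurs and no other $W_i$, $N_{\nu-1}\le i<k$, occurs. The events $W_j^*$ are disjoint, and $\Pb(W_j^*|W_j)\ge1-k\pi_\nu\ge15/16$.

\emph{Step 4: proof of i).} Let $16N_{\nu-1}+8\le x\le k$. At least $x/16$ integers $j$ satisfy $N_{\nu-1}\le j\le(x-4)/8$. For each of them, \eqref{energy} gives $\Pb(U>x|W_j)\le1/4$, and so $\Pb(W_j^*\cap\{U\le x\})\ge\pi_\nu/2$. Summing over $j$,
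\[
\Pb(U\le x)\ge x\pi_\nu/32.
\]
The $(m+1)$th diagonal entries of $G_k$ and $R$ are $U$ and $1/n$. Hence $\lambda_k\le nU$, and
\[
\Pb(\lambda_k\le x)\ge\frac{x\pi_\nu}{32n}\qquad\text{for }n(16N_{\nu-1}+8)\le x\le k.
\]
Now \eqref{Nchoice} and \eqref{absorb} give \eqref{lowtail}.

\emph{Step 5: proof of ii).} We use Le Cam's two-point method conditionally on $W_j$, with $j=N_{\nu-1}$. The conditional law of the input is the same under $\theta$ and $\theta'$. The vector $(A(z)y_t)_{t\le k}$ determines $y_1,\dots,y_k$. Given the input, it is Gaussian with covariance $\delta_d^2I$ and mean $(B(z)u_t)_{t\le k}$ or $(B'(z)u_t)_{t\le k}$. By the Cauchy--Schwarz inequality, the squared distance between these means is at most $n\Delta^2U$.

By \eqref{energy}, the Kullback--Leibler divergence between the two laws of the data given $W_j$ is therefore at most $n\Delta^2(2j+1)/(2\delta_d^2)$. No point is within distance less than $\Delta/2$ of both parameters. By Lemma~\ref{lem:bh}, the left side of \eqref{lowest} is at least
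\[
\frac{\pi_\nu}{2}\exp\Bigl(-\frac{n\Delta^2(2N_{\nu-1}+1)}{2\delta_d^2}\Bigr).
\]
An application of \eqref{absorb} finishes the proof.
\end{proof}

\begin{cor}\label{cor:lower}
Use the input of Theorem~\ref{thm:lower} with $\rho_k=1/\log(k+1)$, and let $q>2\kappa$. For every sequence of estimators $T_k$, every stable $A$ and every $\delta_d>0$,
\[
\limsup_{k\to\infty}k^{q/2}\,\E_\theta\|T_k-\theta\|^q=\infty
\]
for all $B$ with at most one exception.
\end{cor}

\begin{proof}
If there were two exceptions, the Markov inequality would make the left side of \eqref{lowest} of order $O(k^{-q/2})$, which is $o(k^{-\kappa}/\log k)$.
\end{proof}

\begin{note}
One exception must be allowed, since $T_k$ may be constant. The corollary covers estimators that know $A$, $\delta_d$ and a compact set containing $\theta$. Also $\|P_k\|\ge(\|P_0^{-1}\|+\|R\|\lambda_k)^{-1}$. Hence \eqref{lowtail}, with $x$ a small multiple of $k$, shows that the exponent $1-\kappa$ in Corollary~\ref{cor:tail} is sharp.
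\end{note}

\begin{note}
The threshold is governed by the moments of the driving noise, and stronger moment bounds on $u$ and $y$ do not raise it. To see this, let $\eta_j$, for $N_{\nu-1}\le j<N_\nu$, take only the values $\pm L_\nu$, each with probability $\pi_\nu$, and $\pm c_\nu$, where $c_\nu\le1$ normalizes the variance. The $e_j$ are no longer identically distributed, but the proof is unchanged. Now $|u_t|$ is at most $2$ plus a binomial variable of mean at most $1/8$. So $u$ and $y$ have bounded moments of every order, while Corollary~\ref{cor:lower} still holds.
\end{note}

It remains to examine the logarithm in \eqref{expansion}. It is needed when a large value of the system noise can itself trigger the cancellation. That value displaces the estimate, and too little excitation follows to correct it.

\begin{thm}\label{thm:end}
Fix $p>2$, $s\in(0,1]$ and a positive sequence $\rho_k\to0$. For the system $y_k=\theta u_{k-1}+d_k$, there are integers $N_1<N_2<\cdots$ and an input satisfying Assumptions~\ref{A1}--\ref{A3}, with i.i.d.\ $e_k\in\mathbb R^2$, for which the following holds. For all $\theta$, $\hat\theta_0$, $P_0$ and $q>0$, and for $k=N_\nu$ with $\nu$ large,
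\[
\E|\tilde\theta_k|^q\ge\rho_k\frac{(\log k)^{q/2}}{k^\kappa},\qquad
\Pb\Bigl(\tilde\theta_k\ge\frac{\delta_d}{100}\Bigr)\ge\rho_k\frac{(\log k)^{1/2}}{k^\kappa}.
\]
In particular, for $\rho_k=(\log(k+1))^{-1/4}$, the estimate $\hat\theta_k$ is not asymptotically efficient in the $L^{2\kappa}$ sense. Neither is its projection onto any compact interval with $\theta$ in its interior.
\end{thm}

\begin{proof}
Keep the input \eqref{input}, with $n=1$, and keep the law of $\eta_j$. We change only the joint law of $g_j$ and $\eta_j$. Define $x_1<x_2<\cdots$ by $\Pb(g_j>x_\nu)=2\sum_{i\ge\nu}\pi_i$. Let $|\eta_j|=L_\nu$ if $x_\nu<g_j\le x_{\nu+1}$, and $|\eta_j|=c$ if $g_j\le x_1$. Give $\eta_j$ an independent uniform sign. Then $e_j=[g_j,\eta_j]^T$ has identity covariance, and Assumptions~\ref{A1}--\ref{A3} hold with $R=1$. The law of the input has not changed, so \eqref{small} and Step 3 of the preceding proof remain valid.

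Let $k=N_\nu$ and $\tau=\sqrt{\log k}$. For large $\nu$ we have $\Pb(g_j>x_\nu)\le k^{-2}<\Pb(g_j>\tau)$. Hence $d_j\ge\delta_d\tau$ on $W_j$.

Fix an integer $j$ with $N_{\nu-1}\le j\le\tau$, and write $S_k=u_{j-1}d_j+S'$. Conditioning on $W_j$ affects only $e_j$. The terms of $S'$ are therefore still orthogonal, and \eqref{energy} gives $\E[(S')^2|W_j]\le\delta_d^2(2j+1)$. By this bound, \eqref{energy} and \eqref{small}, for large $\nu$ each of the four events
\[
W_j^*,\qquad\{U\le8(2j+1)\},\qquad\bigl\{|S'|\le\delta_d\sqrt{8(2j+1)}\bigr\},\qquad\{u_{j-1}\ge1/2\}
\]
has probability at least $7/8$ given $W_j$. Their intersection $V_j$ thus satisfies $\Pb(V_j)\ge\pi_\nu/2$. On $V_j$, by \eqref{closed},
\[
\tilde\theta_k\ge\frac{\delta_d\tau/2-\delta_d\sqrt{8(2\tau+1)}-|P_0^{-1}\tilde\theta_0|}{P_0^{-1}+8(2j+1)}\ge\frac{\delta_d\tau}{100j}
\]
for large $\nu$, uniformly in $j$.

Taking $j=N_{\nu-1}$ gives $\E|\tilde\theta_k|^q\ge\frac12\pi_\nu\bigl(\delta_d\tau/(100N_{\nu-1})\bigr)^q$. The events $V_j$ are disjoint, and by \eqref{Nchoice} there are at least $\tau/2$ of them. Hence $\Pb(\tilde\theta_k\ge\delta_d/100)\ge\pi_\nu\tau/4$. Both stated bounds now follow from \eqref{absorb}.

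For the given $\rho_k$, the second bound shows that $k^\kappa\Pb(\tilde\theta_k\ge\delta_d/100)$ is unbounded. On this event the errors of $\hat\theta_k$ and of its projection both exceed a fixed positive constant. This proves the last assertions.
\end{proof}

\subsection{Efficiency of every order for time-invariant filters}\label{sec:ti}

If $f_i$ decays geometrically, Assumption~\ref{A1} holds for every $s$, and Theorem~\ref{thm:upper} gives efficiency of every order. We now show that time invariance has the same effect, however slowly the summable filters decay. The reason is that a few outliers cannot then produce a long, flat disturbance without also producing a high peak, and the peak itself excites the system.

\begin{lem}\label{lem:peak}
Let $\mathcal V$ be a finite-dimensional subspace of $\ell^1(\mathbb Z)$, and let $M\ge1$ be an integer. There is a constant $C_*$ such that
\[
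\sum_{t\le k}|h(t)|\le C_*\sup_{t\le k}|h(t)|
\]
for every integer $k$ and every $h=\sum_{a=1}^Mv_a(\cdot-j_a)$ with $v_a\in\mathcal V$ and integers $j_a\le k$.
\end{lem}

\begin{proof}
By translation we may take $k=0$. If the claim fails, there are such functions $h^{(i)}$, not identically zero on $t\le0$, for which the ratio of the supremum to the sum tends to zero. Pass to a subsequence along which each $j_a^{(i)}$, and each difference $j_a^{(i)}-j_{a'}^{(i)}$, is constant or tends to $\pm\infty$.

Group the indices $a$ into clusters within which the differences are constant. The cluster of constant shifts, if there is one, receives the anchor $c_b^{(i)}=0$. Every other cluster $b$ receives one of its shifts as its anchor $c_b^{(i)}$, which tends to $-\infty$. Then
\[
h^{(i)}(t)=\sum_b\psi_b^{(i)}\bigl(t-c_b^{(i)}\bigr),\qquad t\le0,
\]
where $\psi_b^{(i)}$ lies in a finite-dimensional subspace of $\ell^1(\mathbb Z)$ that does not depend on $i$. For the cluster anchored at $0$, we redefine $\psi_b^{(i)}$ to vanish on $t>0$. This preserves both properties.

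Rescale so that $\max_b\|\psi_b^{(i)}\|_{\ell^1}=1$. Along a further subsequence, $\psi_b^{(i)}\to\psi_b$ in $\ell^1$ for every $b$, and $\psi_b(t_0)\ne0$ for some $b$ and $t_0$. For large $i$ we have $c_b^{(i)}+t_0\le0$. The distances between distinct anchors tend to infinity, so $h^{(i)}(c_b^{(i)}+t_0)\to\psi_b(t_0)$. But $\sum_{t\le0}|h^{(i)}(t)|\le M$. The ratio is therefore bounded away from zero, a contradiction.
\end{proof}

\begin{thm}\label{thm:ti}
Let Assumptions~\ref{A1}--\ref{A3} hold. Suppose that $f_i^{(2)}(k)$ and $f_i^{(4)}(k)$ do not depend on $k$, or that $e_k$ is scalar. Then the events $\{\lambda_k\le k/2\}$ are negligible, and the RLS estimate is asymptotically efficient in the $L^q$ sense for every $q>0$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:trunc} with $\beta_k=k^{3/4}$ and $\varepsilon=1/4$. Let $J=\{j<k:\|e_j\|>k^{3/4}\}$. Each $j$ lies in $J$ with probability at most $Ck^{-3/2}$. By independence, $\Pb(|J|\ge2M)=O(k^{-M})$ for every integer $M\ge1$. In the scalar case, Remark~\ref{rem:scalar} shows in addition that $J\subset\{0\}$ outside a negligible event.

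Let $\mathcal V$ be spanned by the entries of the sequences $(F_{i,0})_{i\ge1}$ and $(F_{i+1,1})_{i\ge1}$, extended by zero to $\mathbb Z$. In the time-invariant case, $F_{i+j,j}=F_{i+1,1}$ for all $j\ge1$. Thus, in both cases, the following holds outside an event of probability $O(k^{-M})$. We have $\lambda_{\min}(H_k)>3k/4$, and for every unit vector $v$, Lemma~\ref{lem:peak} applies with $2M$ shifts to
\[
h(t)\triangleq v^T(\phi_t-\bar\phi_t)=\sum_{j\in J,\,j<t}v^TF_{t,j}e_j,\qquad 1\le t\le k,
\]
with $h(t)=0$ for $t\le0$.

Suppose first that $\sum_{t\le k}|h(t)|\le k/(8K)$. The function $\min\{K^2,x^2\}$ is $2K$-Lipschitz, so
\[
v^TG_kv\ge\sum_{t=1}^k\min\{K^2,(v^T\bar\phi_t)^2\}-\frac k4\ge v^TH_kv-\frac k4>\frac k2.
\]
Otherwise, $|h(t)|\ge k/(8KC_*)$ for some $t\le k$. Since $\|\bar\phi_t\|\le Ck^{3/4}$, this one sample gives $v^TG_kv\ge(v^T\phi_t)^2>k/2$ for large $k$, uniformly in $v$.

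Hence $\Omega_k=\{\lambda_k\le k/2\}$ is negligible. By \eqref{err} and \eqref{event}, $\E[\|\tilde\theta_k\|^q\one_{\Omega_k}]$ decays faster than every power of $k$. The result follows from \eqref{good}.
\end{proof}

\section{Conclusion}\label{sec:conc}

For ARX systems with Gaussian innovations and persistently exciting quasi-stationary signals, $p$ moments of the driving noise and a summable filter envelope guarantee $L^q$ efficiency of the RLS algorithm for all $q<2p$. When the input has its own noise source, no algorithm can guarantee it for any $q>2p$. The limit comes from a single outlier that cancels the excitation, which requires filters that are both time-varying and slowly decaying.

Some questions remain. We do not know whether a modified estimator attains the endpoint $q=2\kappa$ without Assumption~\ref{A4}. Our proofs also use that the noise starts at time zero, and the threshold may be different for signals with an infinite past. Finally, it would be of interest to combine the present obstruction with heavy tails in the system noise itself.

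\appendix
\section*{Appendix: Useful tools}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\begin{lem}[Theorem 1 in \cite{APS}]\label{lem:sn}
Let $\{\mathcal F_t\}$ be a filtration. Suppose that $\phi_t$ is $\mathcal F_{t-1}$-measurable, and that $d_t$ is $\mathcal F_t$-measurable with law $\mathcal N(0,\delta_d^2)$ given $\mathcal F_{t-1}$. For deterministic $\Lambda\succ0$ and $x>0$,
\[
\Pb\Bigl(S_k^T(G_k+\Lambda)^{-1}S_k>\delta_d^2\bigl[\log\det(I+\Lambda^{-1}G_k)+2x\bigr]\Bigr)\le e^{-x}.
\]
\end{lem}

\begin{lem}[Theorem 3.20 in \cite{BLM}; Theorem 5.10 in \cite{Janson}]\label{lem:gauss}
Let $Q$ be a polynomial of degree at most two in a standard Gaussian vector. Then $\operatorname{Var}Q\le\E\|\nabla Q\|^2$. For $q\ge2$, also $\E|Q-\E Q|^q\le C_q(\operatorname{Var}Q)^{q/2}$, where $C_q$ depends only on $q$.
\end{lem}

\begin{lem}[Corollary 3.1 in \cite{HH}, with the Cram\'er--Wold device]\label{lem:clt}
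Let $X_t$ be square-integrable vector martingale differences with respect to $\{\mathcal F_t\}$. Suppose that $k^{-1}\sum_{t\le k}\E[X_tX_t^T|\mathcal F_{t-1}]$ tends in probability to a deterministic matrix $\Sigma$, and that $k^{-p/2}\sum_{t\le k}\E\|X_t\|^p\to0$ for some $p>2$. Then $k^{-1/2}\sum_{t\le k}X_t\xrightarrow{d}\mathcal N(0,\Sigma)$.
\end{lem}

\begin{lem}[Bretagnolle--Huber inequality; Lemma 2.6 in \cite{Tsybakov}]\label{lem:bh}
For probability measures $\Pb,\Pb'$ and any event $W$,
\[
\Pb(W)+\Pb'(W^c)\ge\tfrac12\exp\bigl(-\mathrm{KL}(\Pb\,\|\,\Pb')\bigr).
\]
\end{lem}

\begin{thebibliography}{99}

\bibitem{Ljung} L. Ljung, \emph{System Identification: Theory for the User}, Prentice-Hall, 1987.

\bibitem{LKZ} X. Liu, J. Ke and Y. Zhao, Asymptotic efficiency analysis of the recursive least-squares algorithm for ARX systems without projection, arXiv:2505.19124.

\bibitem{LKSZ} X. Liu, J. Ke, M. Shao and Y. Zhao, Asymptotically efficient recursive identification under one-bit communications achieving original CRLB, arXiv:2603.11964.

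\bibitem{BP} R. J. Bhansali and F. Papangelou, Convergence of moments of least squares estimators for the coefficients of an autoregressive process of unknown order, \emph{Ann. Statist.} 19 (1991), 1155--1162.

\bibitem{FW} D. F. Findley and C.-Z. Wei, AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models, \emph{J. Multivariate Anal.} 83 (2002), 415--450.

\bibitem{CI} N. H. Chan and C.-K. Ing, Uniform moment bounds of Fisher's information with applications to time series, \emph{Ann. Statist.} 39 (2011), 1526--1550.

\bibitem{Oliveira} R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, \emph{Probab. Theory Related Fields} 166 (2016), 1175--1194.

\bibitem{Mourtada} J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, \emph{Ann. Statist.} 50 (2022), 2157--2178.

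\bibitem{Ziemann} I. Ziemann, A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes, arXiv:2212.09508.

\bibitem{YS} X. Yang and S. Shin, Learning linear systems under heavy-tailed noise: a non-asymptotic analysis from a single trajectory, arXiv:2610.00637.

\bibitem{LWM} Z. Liu, D. Wang and B. Mu, Asymptotic properties of least-squares estimators for ARX($\infty$) models under relaxed noise moment conditions, arXiv:2612.44537.

\bibitem{FN} D. Kh. Fuk and S. V. Nagaev, Probability inequalities for sums of independent random variables, \emph{Theory Probab. Appl.} 16 (1971), 643--660.

\bibitem{Freedman} D. A. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975), 100--118.

\bibitem{LaiWei} T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, \emph{Ann. Statist.} 10 (1982), 154--166.

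\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and Cs. Szepesv\'ari, Improved algorithms for linear stochastic bandits, \emph{Advances in Neural Information Processing Systems} 24, 2011.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\end{thebibliography}

\end{document}
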